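# A Note on the Optimal Blocking Time for Self-Suspending Real-Time Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jane W. S. Liu's test for self-suspending tasks charges a blocking time of $\min(C_i,S_i)$ for each higher-priority task, where $C_i$ and $S_i$ bound its execution and suspension times. We show that these charges do not add up. Consider preemptive fixed-priority scheduling on one processor, with $n$ higher-priority sporadic tasks that suspend dynamically and meet their constrained deadlines. If $C_i,S_i\le 1$, the smallest blocking term that is safe for all periods is $\Theta(n^{2/3}/\log^{1/3}n)$, whereas Liu's term can be $n$. For arbitrary parameters, $3(\sum_i C_i\cdot\sum_i C_iS_i)^{1/3}$ is safe. We also give a period-dependent square-root test. On tasks with $C_i=S_i=1$ and a common period equal to the deadline, it accepts utilizations tending to $1$, while the unifying analysis of Chen, Nelissen, and Huang accepts none above $1/2$.

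## 1 Introduction

This note determines how large a blocking term has to be when it stands for the self-suspension of higher-priority tasks. The term in use is a sum with one charge per task. It is due to Liu [1, Pages 164–165] and to Rajkumar, Sha, and Lehoczky [2, Page 267], and Chen, Huang, and Nelissen [3] proved it correct. We ask whether a sum is necessary.

We use the system model of [3]. Sporadic tasks run on one processor under preemptive fixed-priority scheduling, and a smaller index means a higher priority. Task $\tau_i$ has a minimum inter-arrival time (period) $T_i$, a relative deadline $D_i\le T_i$, and a worst-case response time $R_i$. Each of its jobs executes for at most $C_i>0$ time units and is suspended for at most $S_i$ time units in total. Suspension is dynamic: a job may suspend at any point, including the instant at which it is first dispatched, or not at all. A job is *pending* from its release to its completion. The processor is idle at all times before the first release, and every bounded interval contains finitely many events.

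The task under analysis is $\tau_k$, and $n=k-1$. **As in [3], we assume throughout that $\tau_1,\dots,\tau_n$ meet their deadlines in every schedule.** In particular, each of them has at most one pending job at any time. Let $\mathcal C$ and $S$ be any numbers with $\sum_{i\le n}C_i\le\mathcal C$ and $\max_{i\le n}S_i\le S$, and let

$$Q=\sum_{i=1}^n C_iS_i,\qquad U=\sum_{i=1}^n \frac{C_i}{T_i},\qquad \rho(t)=\sum_{i=1}^n\left\lceil \frac{t}{T_i}\right\rceil C_i .$$

## 2 Blocking Terms and Existing Analyses

We call $B\ge0$ a *safe blocking term* for $\tau_1,\dots,\tau_n$ if, for every task $\tau_k$ and every $0<t\le D_k$, the condition

$$C_k+S_k+B+\rho(t)\le t \tag{1}$$

implies $R_k\le t$. The result of [3] is that $\sum_{i\le n}\min(C_i,S_i)$ is safe.

Later work improved the test by changing its form. The unifying analysis of Chen, Nelissen, and Huang [4] dominates both Liu's test and the jitter-based analysis [5]. For any $x\in\{0,1\}^n$ and $0<t\le D_k$, it concludes that $R_k\le t$ if

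$$C_k+S_k+\sum_{i=1}^n\left\lceil\frac{t+J_i}{T_i}\right\rceil C_i\le t,\qquad J_i=\sum_{p=i}^n x_pS_p+(1-x_i)(R_i-C_i). \tag{2}$$

This analysis was extended to arbitrary deadlines and arrival curves in [6], and the jitter $R_i-C_i$ was tightened in [7]. The EDF analogue of Liu's test was refuted in [8]. See [9] for a survey. Eq. (2) still adds up the suspension times of different tasks, and we know of no earlier blocking term that is sublinear in $n$.

Section 3 gives two sublinear terms that do not depend on the periods. Section 4 shows that the second one is optimal up to a constant factor. Section 5 gives smaller terms that use the periods, and compares them with Eq. (2). The new tests do not dominate Eq. (2) on every task set, and are meant to be used alongside it.

From [3] we take the observation recorded below as Property 2. We also use two standard ideas: measuring the lag of a schedule behind an ideal one, as in [10], and computing the area under a backlog curve job by job, as in Little's law [11]. Jobs that wait for the processor and only then suspend appear in the examples of [3,5].

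## 3 Our Upper Bounds

Fix a schedule $\Psi$. An instant is *level-$j$ idle* if none of $\tau_1,\dots,\tau_j$ executes, and $\operatorname{idle}_j(s,t)$ is the amount of such time in $[s,t)$. The *backlog* $W_j(t)$ is the remaining execution time at $t$ of the jobs of these tasks released strictly before $t$. For $i<j$, let $w_{i,j}=W_j-W_i$.

Let $\Psi^\circ$ be the schedule of the same jobs, with the same release and execution times, in which no job suspends. We mark its quantities with $\circ$. The *lag* at level $j$ is

$$L_j(t)=W_j(t)-W_j^\circ(t).$$

It is the difference between the amounts of work that the two schedules have executed, so it is continuous. Let $\beta_j$ be the supremum of $L_j(t)$ over all schedules and times. Then $\beta_0=0$ and $\beta_j\le\sum_{i\le j}C_i$.

**Property 1.** *For $s\le t$ and $0\le i<j\le n$,*

$$L_j(t)-L_j(s)=\operatorname{idle}_j(s,t)-\operatorname{idle}^\circ_j(s,t)\le \operatorname{idle}_j(s,t), \tag{3}$$

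$$L_j(t)\le L_i(t)+w_{i,j}(t). \tag{4}$$

*If $s$ is the last instant up to $t$ with $W_j^\circ(s)=0$, then*

$$L_j(t)=W_j(s)+\operatorname{idle}_j(s,t)\ge0. \tag{5}$$

Eq. (3) counts executed work. Eq. (4) follows from $W_j^\circ\ge W_i^\circ$. Eq. (5) follows from Eq. (3), because $\Psi^\circ$ has no level-$j$ idle time in $[s,t)$.

**Property 2.** *For $l\le j\le n$, a job of $\tau_l$ is pending during at most $S_l$ units of level-$j$ idle time.*

Indeed, the job is suspended at each such instant. The first lemma shows that a blocking term only has to cover the lag.

**Lemma 1.** *For every $a$ and $t>0$, $\operatorname{idle}^\circ_n(a,a+t)\ge t-\rho(t)$. Moreover, every $B\ge\beta_n$ is safe.*

**Proof.** Let $s$ be the last instant up to $a$ with $W_n^\circ(s)=0$. The tasks $\tau_1,\dots,\tau_n$ release at most $\rho(t)$ work in $[s,s+t)$, so $\operatorname{idle}^\circ_n(s,s+t)\ge t-\rho(t)$. None of this idle time precedes $a$, which proves the first statement.

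Eq. (3) and $0\le L_n\le\beta_n$ now give $\operatorname{idle}_n(a,a+t)\ge t-\rho(t)-\beta_n$. Under Eq. (1), this is at least $C_k+S_k$. Consider a job of $\tau_k$ released at $a$ whose predecessor has finished. While pending, it executes or is suspended at every level-$n$ idle instant, so it finishes by $a+t$. Since $t\le T_k$, induction on the jobs of $\tau_k$ gives $R_k\le t$. ∎

The next lemma says that the lag of a schedulable task set must have been acquired recently.

**Lemma 2.** *For $1\le l\le j\le n$ and every $t$,*

$$L_j(t)\le \operatorname{idle}_j(t-T_l,t)+\sum_{p=l+1}^{j}C_p .$$

**Proof.** Let $u=t-T_l$. Let $\Psi'$ be the schedule of the same jobs that agrees with $\Psi$ before $u$ and has no suspension from $u$ on. This is a legal schedule. We claim that $W'_l(v)=0$ for some $v\in[u,t]$.

Suppose not. Then $\Psi'$ executes one of $\tau_1,\dots,\tau_l$ throughout $[u,t)$. If a job of $\tau_l$ ran until completing at some $v\in(u,t]$, no higher-priority work released before $v$ would be left, and its successor would not be released before $v$. This would give $W'_l(v)=0$. Hence $\tau_l$ executes for less than $C_l$ in $[u,t)$, and $\operatorname{idle}'_{l-1}(u,t)<C_l$. Now replace all jobs of $\tau_l$ by one job released at $u$ with execution time $C_l$. The higher-priority tasks are unaffected, so this job is unfinished at $u+T_l$. This contradicts $R_l\le T_l$ and proves the claim.

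It follows that $W'_j(v)\le\sum_{p=l+1}^jC_p$. Since the two schedules agree before $u$,

$$L_j(v)\le W_j(v)\le W'_j(v)+\operatorname{idle}_j(u,v).$$

Applying Eq. (3) on $[v,t)$ completes the proof. ∎

**Lemma 3.** *Let $0\le i<j\le n$, and let $A$ consist of the last $y>0$ units of level-$j$ idle time before $t$. Then*

$$L_j(t)\le\beta_i+\frac y2+\frac1y\int_A w_{i,j}(v)\,dv .$$

*A job of $\tau_l$ contributes at most $C_lS_l$ to the integral.*

**Proof.** Eqs. (3) and (4) give $L_j(t)\le\beta_i+w_{i,j}(v)+\operatorname{idle}_j(v,t)$ for every $v\in A$. Average this over $A$. The second statement follows from Property 2. ∎

We apply these lemmas to groups of tasks. Given $m>0$, the *block at $j$* is $\{\tau_{i+1},\dots,\tau_j\}$, where $i\ge0$ is the least index with $\sum_{p=i+2}^jC_p\le m$. Thus $i<j$. Unless $i=0$, the *weight* $\sum_{p=i+1}^jC_p$ of the block exceeds $m$.

**Lemma 4.** *If $s\le t$ and $L_j(t)>m+\operatorname{idle}_j(s,t)$, then each task in the block at $j$ has at most two jobs that are pending somewhere in $[s,t]$.*

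**Proof.** For $\tau_l$ in the block, Lemma 2 gives $\operatorname{idle}_j(t-T_l,t)>\operatorname{idle}_j(s,t)$, so $s>t-T_l$. The jobs in question are therefore released in $(t-2T_l,t]$. ∎

**Theorem 1.** *The blocking term $3(\mathcal CQ)^{1/3}$ is safe.*

**Proof.** If $Q=0$, none of $\tau_1,\dots,\tau_n$ suspends, and $\beta_n=0$. Otherwise, let $m=(\mathcal CQ)^{1/3}$. For a block $\{\tau_{i+1},\dots,\tau_j\}$, put $Q'=\sum_{l=i+1}^jC_lS_l$. We claim that

$$\beta_j\le\max\{\beta_i,m\}+2\sqrt{Q'}. \tag{6}$$

If not, there are a schedule, a time $t$, and $y>2\sqrt{Q'}$ with $L_j(t)>\max\{\beta_i,m\}+y$. By Lemma 4, the integral in Lemma 3 is at most $2Q'$. Hence $L_j(t)\le\beta_i+y/2+2Q'/y<\beta_i+y$, a contradiction.

Cut the tasks into consecutive blocks, starting with the block at $n$. At most $\mathcal C/m$ blocks have weight above $m$. Any other block has the form $\{\tau_1,\dots,\tau_j\}$ and satisfies $\beta_j\le m$. Iterating Eq. (6) and using the Cauchy–Schwarz inequality, we obtain $\beta_n\le m+2\sqrt{\mathcal CQ/m}=3m$. Lemma 1 concludes the proof. ∎

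When $C_i=S_i=1$, this proof lets every block of about $m$ tasks raise the lag by order $\sqrt m$. Consecutive blocks cannot all achieve this, and accounting for that gives the optimal order.

**Theorem 2.** *There is an absolute constant $c$ such that, whenever $\mathcal C\ge2S>0$, the following blocking term is safe:*

$$c\left(\frac{\mathcal C^2S}{\ln(\mathcal C/S)}\right)^{1/3}.$$

**Proof.** Scale time so that $S=1$. Suppose that $L_n$ takes the value $4m$ in some schedule, and put $z_0=\sqrt{m/\ln m}$. Let $m_0$ be an absolute constant such that all $m\ge m_0$ satisfy

$$\ln m\ge1,\qquad z_0\ge40m^{0.4},\qquad 100z_0\ln m\le m .$$

Assume for now that $m\ge m_0$.

A *$(j,h,z)$-witness* is a bounded set $A$ of level-$j$ idle instants such that

- $A$ has measure $|A|\ge z$,
- $L_j\ge h$ on $A$, and
- $\operatorname{idle}_j(\inf A,\sup A)\le m$.

Necessarily $z\le m$. If $L_j(t)\ge h$, then by Eq. (3) the last $z_0$ units of level-$j$ idle time before $t$ form a $(j,h-z_0,z_0)$-witness. We call this set the level-$j$ *ramp* before $t$.

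The proof has two steps. We first move a witness past one block, and then count the blocks that must be passed.

**Step 1: Passing one block.**

Let $A$ be a $(j,h,z)$-witness with $h>2m$ and $z\ge z_0$. Since $L_0=0$, we have $j\ge1$. Let $\{\tau_{i+1},\dots,\tau_j\}$ be the block at $j$, and let $s=\inf A$ and $t=\sup A$. By continuity $L_j(t)\ge h$, so Lemma 4 applies. Together with Property 2, it shows that

- $\tau_{i+1}$ is pending on a subset of $A$ of measure at most $2$;
- $\tau_{i+2},\dots,\tau_j$ together execute for at most $2m$ in $[s,t]$, and the integral of their backlog over $A$ is at most $2m$.

Delete from $[s,t]$ the instants at which $\tau_{i+1}$ is pending. At most three intervals remain, and together they contain at most $m+2m$ units of level-$i$ idle time. Cut them into at most nine intervals, each containing at most $m/2$ such units. One of these, say $I$, satisfies $|A\cap I|\ge(z-2)/9\ge z/10$.

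Write $w=w_{i,j}$. Since $\tau_{i+1}$ has no backlog in $I$, we have $\int_{A\cap I}w\le2m$. Thus $w$ exceeds $40m/z$ on a subset of $A\cap I$ of measure at most $z/20$. There remains a set $A'\subseteq A\cap I$ with $|A'|\ge z/20$ on which

$$w\le 40m/z_0=40z_0\ln m .$$

We distinguish two cases.

(a) *$w\le z_0$ on at least half of $A'$.* By Eq. (4), this part of $A'$ is an $(i,h-z_0,z/40)$-witness. If $z/40<z_0$, replace it by the level-$i$ ramp before one of its points. Either way, we have a witness with parameters

$$\bigl(i,\ h-2z_0,\ \max\{z/40,z_0\}\bigr).$$

(b) *$w>z_0$ on a set $A''\subseteq A'$ with $|A''|\ge z/40$.* For $a\in A''$, let $K_a$ be the level-$i$ ramp before $a$, and let $A^*=\bigcup_{a\in A''} K_a$.

Suppose that $a<b$ lie in $A''$ and $K_a\cap K_b\ne\emptyset$. Then $\operatorname{idle}_i(a,b)\le z_0$, so the block executes for at most $z_0<w(a)$ in $[a,b)$. Some job of the block is therefore pending throughout $[a,b)$, and Property 2 gives $\operatorname{idle}_j(a,b)\le1$.

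Since $A''$ consists of level-$j$ idle instants, it follows that $|\{a\in A'':v\in K_a\}|\le1$ for every $v$. Integrating over $v\in A^*$ yields $z_0|A''|\le|A^*|$. Moreover, $A^*$ spans at most $m/2+z_0\le m$ units of level-$i$ idle time. By Eqs. (3) and (4), $A^*$ is a witness with parameters

$$\bigl(i,\ h-40z_0\ln m-z_0,\ zz_0/40\bigr).$$

In both cases, the third parameter is again at least $z_0$.

**Step 2: Counting the blocks.**

Start with a ramp that is an $(n,4m-z_0,z_0)$-witness, and repeat Step 1 as long as $h>2m$. The level decreases each time, so the process stops after some number $N$ of steps. Consider the potential

$$\Phi=h+100z_0\ln z .$$

In case (a), it falls by at most $(2+100\ln40)z_0\le400z_0$. In case (b), it falls by at most $z_0$, because $100\ln(z_0/40)\ge40\ln m$. Initially $\Phi\ge4m$, and at the end $\Phi\le2m+100z_0\ln m\le3m$. Hence

$$N\ge \frac{m}{400z_0}=\frac{\sqrt{m\ln m}}{400}.$$

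The $N$ blocks are disjoint, and all except possibly the last have weight above $m$. Also $m\le\beta_n\le\mathcal C$. Therefore $Nm\le2\mathcal C$, which gives

$$m^{3/2}\sqrt{\ln m}\le800\,\mathcal C .$$

If $m\ge\max\{m_0,\sqrt{\mathcal C}\}$, this implies $m=O(\mathcal C^{2/3}/\ln^{1/3}\mathcal C)$. For smaller $m$, the same bound is immediate. Thus $\beta_n=O(\mathcal C^{2/3}/\ln^{1/3}\mathcal C)$, and Lemma 1 applies. ∎

## 4 Our Lower Bound

This section shows that both the exponent and the logarithm in Theorem 2 are best possible.

**Theorem 3.** *There is a constant $c'>0$ such that, for all sufficiently large $n$, some set of at most $n$ tasks has the following properties.*

1. *Every task has $C_i=S_i=1$ and $D_i=T_i$. The periods are harmonic, the priorities are rate-monotonic, and all deadlines are met in every schedule.*
2. *For every $0\le B<c'n^{2/3}/\ln^{1/3}n$, some additional lowest-priority task satisfies Eq. (1) at $t=D_k$ and can nevertheless miss its deadline.*

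**Proof.** Let $f=\lceil c\,n^{2/3}/\ln^{1/3}n\rceil$, with $c$ from Theorem 2. All tasks in Steps 1 and 2 have $C_i=S_i=1$ and $D_i=T_i$. Their jobs execute for exactly one time unit, and all events occur at integer times. We write $W$, $L$, $\operatorname{idle}$, and $\rho$ for the quantities of the whole current task set.

A *pattern* of height $H\ge0$ and width $z\ge1$ consists of a task set and a schedule of a frame $[0,P)$ with these properties:

- Each $T_i$ divides $P$. Task $\tau_i$ releases $P/T_i$ jobs in the frame, exactly $T_i$ apart, and they all finish by $P$.
- The frame has exactly $H+z+f$ idle unit slots.
- If $e$ denotes the end of idle slot number $H+z$, then

$$W(s)\ge\min\{H,\operatorname{idle}(0,s)\}\qquad\text{for } 0\le s\le e. \tag{7}$$

In other words, the backlog rises to $H$ during the first $H$ idle slots and stays at least $H$ until $z$ more have passed. The empty task set with $P=f+1$ is a pattern of height $0$ and width $1$.

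**Step 1: Two operations on patterns.**

Both operations add tasks below all existing priorities, so the schedule of the existing tasks is not disturbed.

*Doubling turns $(H,z)$ into $(H,2z)$ and adds $H+f$ tasks.* Repeat the frame twice. The new tasks have period $2P$. Their jobs are all released at $e$ and do not suspend. They fill the last $f$ idle slots of the first copy and the first $H$ idle slots of the second. This leaves $H+2z+f$ idle slots, and the new value of $e$ is $P+e$.

We check Eq. (7). Up to $e$, nothing has changed. On $(e,P]$, the new tasks alone have backlog at least $H$. For $s\in[P,P+e]$, let $\iota$ be the time left idle by the old tasks in $[P,s)$. The old tasks have backlog at least $\min\{H,\iota\}$, and the new tasks have backlog $\max\{0,H-\iota\}$. The sum is at least $H$.

*Lifting turns $(H,\eta^2)$ into $(H+\eta-1,1)$ and adds $\eta(\eta-1)$ tasks.* Here $\eta\ge2$ is an integer. Divide the idle slots numbered $H+1,\dots,H+\eta^2$ into $\eta$ consecutive groups of $\eta$ slots. Let $r_1$ be the start of the first slot of group $1$. For $1\le b\le\eta$, let $r_{b+1}$ be the end of the first slot of group $b$.

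Add $\eta$ batches of $\eta-1$ tasks with period $P$, giving earlier batches higher priority. Batch $b$ is released at $r_b$. All its jobs suspend during the first slot of group $b$, and they execute in the other $\eta-1$ slots of that group. At all other times while they are pending, higher-priority jobs occupy the processor. The schedule is therefore legal. It has $H+\eta+f$ idle slots, and the new value of $e$ is $r_{\eta+1}$.

Again we check Eq. (7). For $s\le r_1$, we have $\operatorname{idle}(0,s)\le H$, so the old inequality suffices. For $s\in(r_b,r_{b+1}]$, the old tasks have backlog at least $H$, and batch $b$ has been released but has not executed. Hence $W(s)\ge H+\eta-1$.

**Step 2: Building a schedulable task set.**

Let $\eta$ be a power of two with $\sqrt{f\ln f}\le\eta<2\sqrt{f\ln f}$. A *round* consists of $2\log_2\eta$ doublings followed by one lifting. It turns $(H,1)$ into $(H+\eta-1,1)$.

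Starting from the empty pattern, perform $\lfloor\delta f/\eta\rfloor$ rounds, where $0<\delta\le1$ is a constant. The height never exceeds $f$, so a round adds at most $4f\log_2\eta+\eta^2=O(f\ln f)$ tasks. The total number of tasks is at most

$$\delta\cdot O\bigl(f^{3/2}\sqrt{\ln f}\bigr)=\delta\cdot O(n).$$

Fix $\delta$ so that this is at most $n$. Since $f/\eta\to\infty$, the final height satisfies $H\ge\delta f/2$ for large $n$.

The periods are harmonic and nondecreasing in the task index. We prove by induction on $l$ that $\tau_l$ meets its deadlines in *every* schedule. If $\tau_1,\dots,\tau_{l-1}$ do, then $f$ is safe for them, by Theorem 2 with $\mathcal C=n$ and $S=1$. The pattern in which $\tau_l$ first appeared has frame length $T_l$ and at least $f+1$ idle slots. Thus $\sum_{i\le l}T_l/T_i\le T_l-f-1$, or equivalently

$$2+f+\sum_{i<l}\lceil T_l/T_i\rceil\le T_l .$$

This is Eq. (1) for $\tau_l$, so $R_l\le T_l$.

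**Step 3: Producing a deadline miss.**

In the final pattern, Eqs. (5) and (7) give, for some $s\in[0,e]$,

$$L(e)=W(s)+\operatorname{idle}(s,e)\ge\min\{H,\operatorname{idle}(0,e)\}=H .$$

Run the frame once, and then repeat its releases without any suspension. The work executed in $[P,P+e)$ exceeds the work executed in $[0,e)$ by $L(e)$. Hence at least $\rho(P)+H$ work is executed in $[e,e+P)$.

For $0\le B<H$, let $\tau_k$ have $T_k=D_k=P$, $S_k=0$, and $C_k=P-\rho(P)-B$. This is positive, since $P-\rho(P)=H+1+f$. The task satisfies Eq. (1) at $t=P$. However, a job released at $e$ receives at most $P-\rho(P)-H<C_k$ time units before its deadline. The theorem follows with $c'=\delta c/2$. ∎

**Corollary 1.** *The smallest blocking term that is safe for all schedulable constrained-deadline sets of at most $n$ tasks with $C_i,S_i\le1$ is $\Theta(n^{2/3}/\log^{1/3}n)$. The order is the same if we also require $C_i=S_i=1$, harmonic periods, and rate-monotonic priorities.*

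**Proof.** Combine Theorem 2, for $\mathcal C=n$ and $S=1$, with Theorem 3. ∎

## 5 Blocking Terms That Use the Periods

The task sets of Theorem 3 have widely spread periods and a utilization very close to $1$. When the periods are known, Lemma 3 gives explicit terms that can be much smaller.

**Theorem 4.**

*(a) If $0<t\le D_k$ and*

$$\max\{C_k+S_k,\,S\}+\sqrt{2\sum_{i=1}^n\left\lceil \frac t{T_i}\right\rceil C_iS_i}+\rho(t)\le t, \tag{8}$$

*then $R_k\le t$.*

*(b) If $U<1$, the blocking term $2\sqrt{\mathcal CS/(1-U)}$ is safe.*

**Proof.** For (a), let $y$ be the square root in Eq. (8). For (b), let $t=2\mathcal C/(1-U)$ and $y=\sqrt{2St}$. By Lemma 1, it suffices in both cases to prove $\beta_n\le y$. If $y=0$, none of $\tau_1,\dots,\tau_n$ suspends, so assume $y>0$.

Suppose that $\beta_n>y$. Choose a schedule and an instant $a$ such that $L_n(a)>y$ and $L_n(a)\ge L_n(s)$ for all $s\le a$. By Eq. (3) and Lemma 1,

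$$\operatorname{idle}_n(a-t,a)\ge\operatorname{idle}^\circ_n(a-t,a)\ge t-\rho(t).$$

Let $A$ consist of the last $y$ units of level-$n$ idle time before $a$. We show that $\int_AW_n\le y^2/2$. Lemma 3 with $i=0$ then gives $L_n(a)\le y$, a contradiction.

(a) Here $t-\rho(t)\ge y+S$, so at least $S$ units of level-$n$ idle time separate $a-t$ from $A$. By Property 2, jobs released before $a-t$ contribute nothing to the integral. At most $\lceil t/T_i\rceil$ other jobs of $\tau_i$ contribute, each at most $C_iS_i$.

(b) Here $t-\rho(t)\ge(1-U)t-\mathcal C=\mathcal C\ge L_n(a)>y$, so $A\subseteq[a-t,a]$. At most $t/T_i+2$ jobs of $\tau_i$ are pending in this interval. The integral is therefore at most $S(Ut+2\mathcal C)=St=y^2/2$. ∎

We end with a family of task sets on which Eq. (8) is almost exact, while Eq. (2) does no better than treating all suspension as computation.

**Corollary 2.** *Consider $n+1$ tasks with $C_i=S_i=1$ and $T_i=D_i=T$.*

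1. *They are schedulable if $T\ge n+2+\sqrt{2n}$.*
2. *If $n=q(q+1)/2$ for an integer $q\ge1$, they are not schedulable when $T<n+2+q$.*
3. *Eq. (2) accepts them only if $T\ge2n+2$, even when it is given the exact values of $R_1,\dots,R_n$.*

**Proof.** For the first statement, apply Theorem 4(a) with $t=T$ and $S=1$ to the tasks in priority order.

For the second statement, we may assume $T\ge n+q$, because decreasing $T$ preserves a deadline miss. Divide $\tau_1,\dots,\tau_n$, in priority order, into batches of sizes $1,2,\dots,q$. Batch $b$ is released at $b(b-1)/2$. It waits for batch $b-1$ if $b>1$, suspends during the unit slot ending at $b(b+1)/2$, and then executes. The last batch thus occupies $[n,n+q)$.

Each of these tasks releases a second job $T$ after its first, and that job does not suspend. The second jobs fill $[T,T+n)$. Release a job of $\tau_{n+1}$ at time $n$. Before its deadline, only the interval $[n+q,T)$ is available to it, and this interval is shorter than $2$. If the job suspends during $[n+q,n+q+1)$, it misses its deadline.

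For the third statement, note that $R_i\ge i+1$, since a job of $\tau_i$ may wait for $i-1$ jobs, then suspend, and then execute. Hence

$$J_i\ge J_i':=\sum_{p=i}^nx_p+(1-x_i)\,i .$$

Let $X=\sum_px_p$. On the indices with $x_i=1$, the numbers $J'_i$ take the values $1,\dots,X$. On the other indices, $J'_i=X+|\{p\le i:x_p=0\}|$, so they take the values $X+1,\dots,n$. Thus $J'$ is a permutation of $1,\dots,n$.

Suppose that Eq. (2) holds for some $0<t\le T$, and let $d$ be the number of indices with $t+J_i>T$. Then $t\ge n+2+d$. If $d=n$, this already gives $T\ge2n+2$. Otherwise, one of the remaining $n-d$ indices has $J_i\ge n-d$, and so $T\ge t+J_i\ge2n+2$. ∎

In the second statement, $\sqrt{2n}<q+1/2$. For these $n$, Eq. (8) therefore finds the smallest feasible period to within half a time unit, and the constant $2$ under its square root cannot be lowered. As $n$ grows, it accepts utilizations $(n+1)/T$ tending to $1$, whereas Eq. (2) accepts none above $1/2$.

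As a concrete example, take eleven such tasks, so that $n=10$ and $q=4$. Liu's test and the unifying analysis both require $T\ge22$. Eq. (8) accepts $T=16.5$, and a deadline can be missed for every $T<16$.
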